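# Wasserstein Canonical Variates of Pure Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large the Wasserstein Fisher ratio of Li and Lin becomes when it is maximized on data with no class signal. There are $n$ subjects, each with $m$ cells drawn from the same Gaussian law on $\mathbb R^d$. The number $n$ is fixed, while $d$ and $m/d$ grow faster than every power of $\log m$. For two equal classes, the ratio at the first canonical variate is asymptotic to
$$\frac{2}{n(n-2)}\,\frac{d^2\log d}{\log(m/d)}.$$
We give the constant for every selection of subject pairs. The growth is quadratic because a projection can make independent samples agree far more closely than sampling error suggests: the smallest projected squared Wasserstein distance between two samples is asymptotic to $2\log(m/d)/(md\log d)$. The proof combines a sharp small-ball estimate with a general existence theorem for projections that realize rare permutation-invariant events. With $q\ge2$ variates, the denominator no longer collapses. For $d\le m^{1-\delta}$, the maximal ratio has order $1+d/\log^2m$ when $q=2$ and $1+d/m^{1-2/q}$ when $q\ge3$.

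**Keywords:** Wasserstein distance, Canonical variates, Projection pursuit, Small-ball probability, Overfitting

## 1. Introduction

A single-cell study typically records many cells, with many features each, from a few subjects. Li and Lin (2024) treat each subject as a distribution and seek projections that separate classes of subjects. Their OTAF criterion divides the average squared Wasserstein distance between classes by the average within classes. To interpret a large optimized value, one must know what optimization produces when there is nothing to find.

Two lines of work bear on this problem. For vector observations, the maximal Fisher ratio is Roy's largest root, whose null behavior is well understood (Roy, 1953; Johnstone, 2008). When features outnumber subjects, some projection removes all within-class variation (Ahn and Marron, 2010). For distributions, exact cancellation would require matching every cell, and this theory does not say how nearly it can be achieved.

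The second line concerns projections of point clouds. Diaconis and Freedman (1984) and Bickel et al. (2018) ask which laws arise as projections of Gaussian data. Niles-Weed and Rigollet (2022) and Boedihardjo (2024) bound the largest projected Wasserstein error. The closest work to ours is Montanari and Zhou (2022). With $m$ proportional to $d$, they show that limiting one-dimensional projections have Wasserstein radius $\sqrt{d/m}$ around the Gaussian. They also obtain entropy bounds on the attainable laws and construct projections by a second moment argument.

These results describe the numerator of the Fisher ratio. Together with the size of the denominator at a fixed direction (Bobkov and Ledoux, 2019), they suggest a null value near $d/\log\log m$. But the optimizer also acts on the denominator. We therefore ask: *How large is the maximal Wasserstein Fisher ratio when all subjects have the same distribution?*

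The question requires the *smallest* projected distance, at a scale where every projection has the same weak limit. To our knowledge, neither this minimum nor the null ratio has been determined before. The paper makes four contributions.

1. We find both quantities, with exact constants, for one canonical variate.
2. We find the sharp logarithmic lower tail of Wasserstein distances between Gaussian samples on the line.
3. We show that some projection realizes any permutation-invariant event of probability at least $d^{-(1-\delta)d}$ whose configurations lie close to the Gaussian quantiles.
4. We determine the order of the null ratio for each fixed number of variates, and derive consequences for regularization and signal recovery.

Section 2 sets notation and Section 3 states the results. Section 4 discusses their scope. The proofs are in Appendices A–D.

## 2. Preliminaries

Subject $k\in\{1,\dots,n\}$ has an $m\times d$ data matrix $X_k$, and $\mathcal Q_k$ is the uniform measure on its rows. Let $\mathcal I_B$ and $\mathcal I_W$ be nonempty sets of pairs of distinct subjects, from different classes and from the same class respectively. For $A\in\mathbb R^{d\times q}$ with orthonormal columns, put
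$$V_\iota(A)=\frac1{|\mathcal I_\iota|}\sum_{(k,k')\in\mathcal I_\iota}W_2^2(A_\#\mathcal Q_k,A_\#\mathcal Q_{k'}),\qquad \iota\in\{B,W\},$$
where $A_\#$ is pushforward by $x\mapsto A^\top x$. The OTAF objective and its optimal value are
$$r(A)=V_B(A)/V_W(A),\qquad R_q=\sup\{r(A):V_W(A)>0\}.$$

In the *null model*, all entries of all $X_k$ are independent $N(0,1)$ variables. Throughout, $n$ and $q$ are fixed, $m\to\infty$, and $\Lambda=\log m$. The positive constants $c,C$ do not depend on $m$ or $d$. "With high probability" means with probability tending to one, and $Y\sim_{\mathbb P}y$ means $Y/y\to1$ in probability. The symbol $|\cdot|$ denotes the Euclidean or Frobenius norm.

We call a sequence $x=x_m$ *admissible* if $x$ and $m/x$ both grow faster than every power of $\Lambda$. An example is $m^\alpha$ with $0<\alpha<1$. Multiplication by $\Lambda^{O(1)}$ preserves admissibility and changes $\log x$ and $\log(m/x)$ only by factors $1+o(1)$.

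Besides Gaussian concentration, Anderson's inequality, Donsker's theorem and Dudley's entropy bound, we use the following results.

- **(F1)** The empirical measure $\widehat\mu$ of $m$ standard Gaussian points in $\mathbb R^q$ satisfies $m\,\mathbb EW_2^2(\widehat\mu,N(0,I_q))\le C\kappa_q$, where
$$\kappa_1=\log\Lambda,\qquad\kappa_2=\Lambda^2,\qquad\kappa_q=m^{1-2/q}\quad(q\ge3)$$
(Bobkov and Ledoux, 2019; Ledoux, 2017; Ledoux and Zhu, 2019).
- **(F2)** Two independent uniform $N$-samples in the unit square have minimal total matching length at least $c\sqrt{N\log N}$, with probability tending to one (Ajtai et al., 1984).
- **(F3)** If $\mu$ has density $f>0$ on an interval that also supports $\nu$, then $W_2^2(\mu,\nu)\le4\int(F_\mu-F_\nu)^2/f$, where $F_\mu,F_\nu$ are the distribution functions (Peyre, 2018, Theorem 1).
- **(F4)** Brownian motion $B$ satisfies $\mathbb E\exp(-\frac{t^2}2\int_0^1B^2)=(\cosh t)^{-1/2}$ (Cameron and Martin, 1944). The Brownian bridge $B^0$ satisfies $\log\mathbb P\{\int_0^1(B^0)^2\le u\}\sim-1/(8u)$ as $u\downarrow0$ (Anderson and Darling, 1952).
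- **(F5)** Let $P_\rho g(x)=\mathbb Eg(\rho x+\sqrt{1-\rho^2}\,\xi)$, with $\xi$ standard Gaussian. In Gaussian $L^p$ norms, $\|P_\rho g\|_2\le\|g\|_{1+\rho^2}$ (Nelson, 1973).

## 3. Null Behavior of the Fisher Ratio

### 3.1 The First Canonical Variate

The pair sets enter through the normalized graph Laplacians
$$L_\iota=\frac1{|\mathcal I_\iota|}\sum_{(k,k')\in\mathcal I_\iota}(e_k-e_{k'})(e_k-e_{k'})^\top .$$
Let $\Pi$ be the orthogonal projection onto $\ker L_W$, and define
$$\tau=\operatorname{tr}L_W^{1/2},\qquad\beta=\lambda_{\max}(\Pi L_B\Pi),\qquad\varepsilon_*=\frac{\tau^2\log(m/d)}{d\log d}.$$
Class indicators lie in $\ker L_W$, so $\beta>0$. For $q=1$ we write $a$ for the unit direction.

**Theorem 1 (Null value of the first variate).** *In the null model with $d$ admissible,*
$$\min_aV_W(a)\sim_{\mathbb P}\frac{\varepsilon_*}m,\qquad R_1\sim_{\mathbb P}\frac{\beta}{\tau^2}\,\frac{d^2\log d}{\log(m/d)}.\tag{1}$$
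*For any deterministic unit vector $a_0$, the first relation remains true when the minimum is restricted to $(a^\top a_0)^2=1-1/\Lambda$.*

Appendix C gives the proof. Since $R_1$ is affine invariant, its asymptotics hold for any common nondegenerate Gaussian law. There are finitely many possible pair sets, so (1) holds for all of them simultaneously. It therefore covers data-dependent choices, including the confusing-pair rule of Li and Lin.

A single within-class pair has $\tau^2=2$, which gives
$$\min_aW_2^2(a_\#\mathcal Q_1,a_\#\mathcal Q_2)\sim_{\mathbb P}\frac{2\log(m/d)}{md\log d}.$$
For two classes of size $n/2\ge2$ with all pairs, $L_W=\frac2{n-2}(I_n-\Pi)$, so $\tau^2=2(n-2)$, while $\beta=4/n$. If $d=m^{\alpha+o(1)}$ with $0<\alpha<1$, then
$$R_1\sim_{\mathbb P}\frac{2\alpha}{1-\alpha}\,\frac{d^2}{n(n-2)}.$$

### 3.2 Collapse of the Within-Class Variation

Let $Xa\in\mathbb R^{m\times n}$ have columns $X_ka$. In the null model its law is the standard Gaussian measure $\gamma$ on $\mathbb R^{m\times n}$. For such an array $z$, let $s(z)$ be obtained by sorting each column increasingly, and let $s_i(z)\in\mathbb R^n$ be its $i$th row. Sorting is 1-Lipschitz and solves one-dimensional transport, so
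$$mV_\iota(a)=\sum_{i=1}^ms_i(Xa)^\top L_\iota\,s_i(Xa).\tag{2}$$
Write $\Phi,\phi$ for the standard normal distribution function and density. With $t_i=\Phi^{-1}(i/(m+1))$, define
$$U(z)=\sum_is_i(z)^\top L_Ws_i(z),\qquad D(z)^2=\sum_i|s_i(z)-t_i\mathbf 1|^2 .$$
Thus $U(Xa)=mV_W(a)$, and $D$ measures distance from the Gaussian quantiles. A set or function is *symmetric* if it is invariant under permutations within each column.

**Proposition 2 (Small-ball probability).** *Suppose $1/\varepsilon$ is admissible, and let $H=\tau^2\log(m\varepsilon)/\varepsilon$. Then*
$$e^{-(1+o(1))H}\le\gamma\{U\le\varepsilon,\ D^2\le\Lambda\varepsilon\}\le\gamma\{U\le\varepsilon\}\le e^{-(1-o(1))H}.$$

**Proposition 3 (Realization of rare symmetric events).** *Let $d$ be admissible and fix $\delta>0$. Let $\mathcal G\subset\{D^2\le\Lambda^3/d\}$ be a symmetric Borel set with $\gamma(\mathcal G)\ge d^{-(1-\delta)d}$, and let $a_0$ be a deterministic unit vector. In the null model, with high probability some unit vector $a$ satisfies*
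$$Xa\in\mathcal G,\qquad(a^\top a_0)^2=1-1/\Lambda.$$

Appendices A and B prove these statements. Sorting forgets the identities of cells, so even nearby directions offer new chances to hit a symmetric event. Proposition 3 shows that there are effectively $d^{(1-o(1))d}$ such chances. Equating $H$ with $d\log d$ gives $\varepsilon_*$. The lower bound on $\min_aV_W$ in Theorem 1 shows that $1-\delta$ cannot be replaced by $1+\delta$ in Proposition 3.

### 3.3 Two or More Canonical Variates

**Theorem 4 (Null value for $q\ge2$).** *Fix $q\ge2$ and $\delta\in(0,1)$. In the null model with $d\to\infty$ and $d\le m^{1-\delta}$, with high probability*
$$\min_AV_W(A)\ge\frac{c\kappa_q}m,\qquad c\Big(1+\frac d{\kappa_q}\Big)\le R_q\le\Big(1+C\sqrt{d/\kappa_q}\Big)^2.$$
*If also $d=o(\kappa_q)$, then $R_q\to1$ in probability.*

Appendix D gives the proof. For $q\ge2$, optimization reduces the denominator by at most a constant factor. The slow convergence of empirical transport thus acts as a ridge. For example, when $d=m^{1/4}$, the values $R_1$ and $R_2$ have orders $m^{1/2}$ and $m^{1/4}/\log^2m$, whereas $R_3\to1$.

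### 3.4 Implications for Regularization and Signal Recovery

**Corollary 5 (Ridge size and loss of a signal).** *Let $d$ be admissible and $q=1$.*

*(i) In the null model, for deterministic $0\le\varrho=o(d/m)$,*
$$\sup_a\frac{V_B(a)}{V_W(a)+\varrho}\sim_{\mathbb P}\frac{\beta d}{\varepsilon_*+m\varrho}.$$
*For $\varrho\ge cd/m$, this supremum is bounded in probability.*

*(ii) Let the cells of subject $k$ instead have law $\pi_k\otimes N(0,I_d)$, where $\pi_k$ is a fixed law on $\mathbb R^p$ with finite second moment. Suppose that for each $u\ne0$, some pair in $\mathcal I_W$ has $u_\#\pi_k\ne u_\#\pi_{k'}$. Then the first $p$ coordinates of any direction with $r(a)\ge R_1/2$ tend to zero in probability.*

A ridge of order $d/m$ is therefore necessary and sufficient to keep the null ratio bounded. Without one, the first variate loses any fixed signal of the kind in (ii), although $m/d\to\infty$. This is consistent with the stability bounds of Li and Lin. Those bounds assume a positive lower bound on the population denominator, which shared nuisance coordinates violate.

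## 4. Conclusion and Discussion

On Gaussian noise, the first Wasserstein canonical variate exploits both parts of the Fisher ratio. It aligns with a chance difference between subject means, and a vanishing rotation then makes the within-class quantile functions nearly coincide. The second effect disappears, up to constants, once two variates are retained.

The results are first-order asymptotics for a fixed number of Gaussian subjects, and do not supply finite-sample critical values. They concern the global optimum. The proof of Proposition 3 is not constructive, and we do not know whether an efficient algorithm attains the value in (1). Fluctuations of $R_1$ and growing numbers of subjects also remain open.

## Appendix A. Proof of the Small-Ball Estimate

We use the blocking method of Mogulskii (1974), with block lengths adapted to the Gaussian quantile function. Write $L=L_W$, $M=m+1$ and $x^*=\min(x,M-x)$. Put
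$$\ell=\sqrt{8\log(m\varepsilon)},\qquad\lambda=\frac{\tau\ell}{2\varepsilon},\qquad\text{so that}\qquad H=\frac{\lambda^2\varepsilon}2=\frac{\lambda\ell\tau}4.$$

**Reduction to a random walk.** Set $\Gamma_i=M\Phi(s_i)$ coordinatewise, and $S_i=\Gamma_i-i\mathbf1$. Under $\gamma$, each coordinate sequence consists of uniform order statistics on $(0,M)$. Let $\mathbb Q$ be the law under which these sequences are instead independent unit-rate Poisson arrival times. Then $S$ is a centered random walk with identity covariance under $\mathbb Q$.

The density of the first law with respect to the second is
$$\prod_{k=1}^n\frac{m!}{M^m}e^{\Gamma_m^k}\mathbf1\{\Gamma_m^k<M\}.\tag{3}$$
It is at most $(C\sqrt m)^n=e^{o(H)}$. It is at least $e^{-2n}$ when $|S_m|_\infty<1$.

Let $w(x)$ be the derivative of $\Phi^{-1}(x/M)$. The function $1/w(x)=M\phi(\Phi^{-1}(x/M))$ is concave, symmetric about $M/2$, and zero at the endpoints. Hence $x^*w(x)$ increases with $x^*$, and $w(y)/w(x)\to1$ uniformly when $|y-x|=o(x^*)$. Concavity and the Gaussian tail estimate also give
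$$\frac c{x^*\sqrt\Lambda}\le w(x)\le\frac2{x^*}\qquad(x^*\ge1).\tag{4}$$
The form $L$ is a positive combination of squared coordinate differences. By the mean value theorem, uniformly when $|S_i|_\infty=o(i^*)$,
$$s_i^\top Ls_i=(1+o(1))\,w(i)^2S_i^\top LS_i,\qquad|s_i-t_i\mathbf1|^2=(1+o(1))\,w(i)^2|S_i|^2.\tag{5}$$

**Blocks.** Fix $T\ge1$. Let $h$ be an integer with $h/\lambda\to\infty$ and $h\le\Lambda^5/\varepsilon$. Define
$$i_0=h,\qquad b_j=\Big\lceil\frac T{\lambda w(i_j)}\Big\rceil,\qquad i_{j+1}=i_j+b_j,$$
and let $J$ be the last index with $i_J\le M-h$. By (4), $b_j\to\infty$ and $b_j=o(i_j^*)$, uniformly in $j\le J$. Therefore $w=(1+o(1))T/(\lambda b_j)$ on block $j$, $b_{j+1}/b_j\to1$, and $h':=M-i_J\sim h$.

The integral of $w$ over each block is $(1+o(1))T/\lambda$. Its integral over $[h,i_J]$ is asymptotic to $2\sqrt{2\log(M/h)}\sim\ell$. Thus
$$J\sim\lambda\ell/T.\tag{6}$$
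For $0\le j<J$, put
$$E_j=b_j^{-2}\sum_{i_j<i\le i_{j+1}}S_i^\top LS_i.$$
When (5) applies, block $j$ contributes $(1+o(1))(T/\lambda)^2E_j$ to $U$.

**Upper bound.** Take $h=\lceil\Lambda^4/\varepsilon\rceil$. Binomial Chernoff bounds show that $|S_i|_\infty\le i^*/\Lambda$ for all $i^*\ge h$, outside an event of $\gamma$-probability at most $2nm\,e^{-ch/\Lambda^2}\le e^{-2H}$. Off that event, $U\le\varepsilon$ implies
$$\frac{T^2}2\sum_jE_j\le(1+o(1))H.\tag{7}$$

Under $\mathbb Q$, conditionally on the past, $E_j=\|L^{1/2}(x+\omega)\|_{L^2[0,1]}^2$. Here $x=S_{i_j}/\sqrt{b_j}$ and $\omega$ is a rescaled random walk. The functionals $\omega\mapsto\exp(-T^2E_j/2)$ are bounded and Lipschitz in $L^2$, uniformly in $x$. Donsker's theorem therefore applies to them uniformly.

Let $l_1,\dots,l_n$ be the eigenvalues of $L$. By Anderson's inequality and (F4), the Brownian expectation is at most
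$$\prod_k\cosh(T\sqrt{l_k})^{-1/2}\le2^{n/2}e^{-T\tau/2}.$$
For large $m$, each conditional expectation is thus at most $2^ne^{-T\tau/2}$. By Markov's inequality and (6), event (7) has $\mathbb Q$-probability at most
$$e^{(1+o(1))H}(2^ne^{-T\tau/2})^J\le e^{-(1-C/T-o(1))H}.$$
Apply (3) and let $T\to\infty$.

**Lower bound: one block.** Let $Y$ be Brownian motion in $\mathbb R^n$ started at $x$, where $|x|_\infty\le1/T$. Consider the open event
$$\|L^{1/2}Y\|_{L^2}^2<\frac\tau{2T},\qquad|Y(1)|_\infty<\frac1{2T},\qquad\sup_t|Y(t)|_\infty<K.\tag{8}$$
We claim that, for suitable $K=K(T)$, its probability is at least $\exp\{-(1+o_T(1))T\tau/4\}$ uniformly in $x$. Here $o_T(1)\to0$ as $T\to\infty$.

Write $Y(t)=B^0(t)+(1-t)x+tY(1)$, where the bridge $B^0$ is independent of $Y(1)$. The endpoint condition has probability at least $(c/T)^n$ and makes the linear part $O(1/T)$.

Diagonalize $L$. For each $l_k>0$, require the corresponding bridge coordinate to have squared norm at most $u/(\tau\sqrt{l_k})$. By (F4),
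$$\mathbb P\{\|L^{1/2}B^0\|_{L^2}^2\le u\}\ge\exp\{-(1+o(1))\tau^2/(8u)\}\qquad(u\downarrow0).$$
Take $\sqrt u=\sqrt{\tau/(2T)}-C/T$. Then choose $K$ so that imposing $\sup_t|B^0(t)|_\infty<K-1$ retains half of this probability. This proves the claim.

By Donsker's theorem, the same bound holds for all sufficiently long rescaled walks, after adjusting $o_T(1)$. It is uniform in $x$, as one sees by applying the portmanteau theorem along convergent sequences of starting points.

**Lower bound: the full path.** Now take $h=\lceil\lambda\sqrt\ell\rceil$, so that $h=o(H)$. Impose the following conditions:

1. $|S_i|_\infty\le i/(4h)$ for $i\le h$;
2. on each block $j<J$, the rescaled path $S/\sqrt{b_j}$ satisfies (8);
3. $|S_i-(i^*/h')S_{i_J}|_\infty\le i^*/(4h')$ for $i_J<i\le m$.

Since $b_{j+1}/b_j\to1$, every block starts with $|x|_\infty\le1/T$.

Conditions 1 and 3 involve only increments in $[-3/4,3/4]$, where the centered exponential density exceeds $e^{-2}$. Condition 1 thus has probability at least $\prod_{i\le h}(ci/h)^n\ge e^{-Ch}$. The same bound holds conditionally for condition 3. By (3) and (6), the whole event has $\gamma$-probability at least $\exp\{-(1+o_T(1)+o(1))H\}$.

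On this event $|S_i|_\infty=o(i^*)$ for every $i$, so (5) applies throughout. For $i>i_J$ we have $|S_i|_\infty\le\sqrt{b_J}\,i^*/h'$. Monotonicity of $x^*w(x)$ and (4) give
$$\sum_{i>i_J}w(i)^2|S_i|^2\le nh'w(i_J)^2b_J=O(T/\lambda)=o(\varepsilon).$$
The same argument covers $i\le h$. Adding the blocks yields
$$U\le(1+o(1))\,J\frac{T^2}{\lambda^2}\frac\tau{2T}+o(\varepsilon)=(1+o(1))\varepsilon,\qquad D^2\le CK^2T\varepsilon=o(\Lambda\varepsilon).$$
Apply this construction with $(1-\delta)\varepsilon$ in place of $\varepsilon$. Letting $T\to\infty$ and $\delta\to0$ proves Proposition 2. ∎

## Appendix B. Proof of the Realization Result

Norms and inner products of functions in this appendix refer to $\gamma$. Let
$$\mathcal B_\eta=\{D^2\le\eta\},\qquad f=\mathbf1_{\mathcal G}/\gamma(\mathcal G),\qquad\psi(\rho)=\langle f,P_\rho f\rangle.$$

**Two reference sets.** The point $t_i$ lies in the $i$th of $m$ intervals of equal Gaussian mass. For $1<i<m$, this interval has length at most $2/\min(i-1,m-i)$. On each of the two unbounded intervals, the conditional second moment about $t_i$ is bounded. Hence $mW_2^2(m^{-1}\sum_i\delta_{t_i},N(0,1))\le C$, and (F1) gives
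$$\int D^2\,d\gamma\le C\log\Lambda.\tag{9}$$
From (9), and from Proposition 2 with $\varepsilon=\Lambda^2/d$,
$$\gamma(\mathcal B_\Lambda)\to1,\qquad\gamma(\mathcal B_{\Lambda^3/d})\ge e^{-Cd/\Lambda}.\tag{10}$$
Both sets contain $\mathcal G$.

**A correlation bound from symmetry.** For bounded $g\ge0$ and $0<\omega<1$, Cauchy–Schwarz applied to a Gaussian likelihood ratio gives
$$(P_\omega g(x))^2\le P_\omega(g^2)(y)\exp\{|x-y|^2/(1-\omega^2)\}.$$
This is a form of the Harnack inequality of Wang (1997). If $g$ is symmetric, we may sort $x$ and $y$ before applying it. Two sorted elements of $\mathcal B_\eta$ are within distance $2\sqrt\eta$, so
$$(P_\omega g(x))^2\le P_\omega(g^2)(y)\,e^{4\eta/(1-\omega^2)}\qquad(x,y\in\mathcal B_\eta).\tag{11}$$

Suppose $\mathcal G\subset\mathcal B_\eta$. Take $\omega=\sqrt\rho$ and $g=P_\omega f$, so that
$$\psi(\rho)=\|g\|_2^2=\langle f,P_\omega g\rangle\le\sup_{\mathcal G}P_\omega g.$$
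Averaging (11) over $y\in\mathcal B_\eta$ gives $\psi(\rho)^2\le\gamma(\mathcal B_\eta)^{-1}\psi(\rho)e^{4\eta/(1-\rho)}$. Therefore
$$\psi(\rho)\le\gamma(\mathcal B_\eta)^{-1}e^{4\eta/(1-\rho)}.\tag{12}$$
This bound does not depend on how rare $\mathcal G$ is.

**Conditioning on the central direction.** Put $\theta=\Lambda^{-1/2}$, $\omega=\sqrt{1-\theta^2}$, $z_0=Xa_0$ and $\zeta=\Lambda^5/d^2$. Define
$$F(\xi)=f(\omega z_0+\theta\xi),\qquad\mu=\int F\,d\gamma=P_\omega f(z_0),\qquad\Psi(\rho)=\langle F,P_\rho F\rangle.$$
We claim that, with high probability over $z_0$,
$$\mu\ge e^{-\Lambda^3},\qquad\Psi(1/2)\le e^{\Lambda^3},\qquad\Psi(1-\zeta)\le e^{d/\sqrt\Lambda}.\tag{13}$$

For the first bound, let $\mathcal E=\{P_\omega f<e^{-\Lambda^3}\}$, which is symmetric. Since $\langle f,P_\omega\mathbf1_{\mathcal E}\rangle\le e^{-\Lambda^3}$, some $y\in\mathcal G$ has $P_\omega\mathbf1_{\mathcal E}(y)\le e^{-\Lambda^3}$. By (11), $(P_\omega\mathbf1_{\mathcal E})^2\le e^{4\Lambda^2-\Lambda^3}$ on $\mathcal B_\Lambda$. Hence $\gamma(\mathcal E)=\int P_\omega\mathbf1_{\mathcal E}\,d\gamma\to0$.

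For the other two bounds, note that $\mathbb E\Psi(\rho)=\psi(1-\theta^2(1-\rho))$. Apply (12) with each of the two sets in (10) to obtain
$$\mathbb E\Psi(1/2)\le2e^{8\Lambda^2},\qquad\mathbb E\Psi(1-\zeta)\le e^{Cd/\Lambda}.$$
Markov's inequality completes the proof of (13).

**The second moment.** Fix $z_0$ satisfying (13). Let $Z$ be the average of $F(Xb)$ over unit vectors $b\perp a_0$. These arrays $Xb$ are jointly independent of $z_0$. Thus
$$\mathbb E[Z\mid z_0]=\mu,\qquad\mathbb E[Z^2\mid z_0]=\mathbb E_\rho\Psi(\rho),$$
where $\rho$ is the inner product of two independent uniform points on $S^{d-2}$. The variable $1-\rho^2$ has law $\mathrm{Beta}(\frac{d-2}2,\frac12)$, which stochastically dominates $\mathrm{Beta}(\frac{d-2}2,1)$. Hence
$$\mathbb P\{|\rho|\ge t\}\le(1-t^2)^{(d-2)/2}.\tag{14}$$

By Hermite expansion, $\Psi$ is a power series with nonnegative coefficients. So $\Psi(\rho)\le\Psi(|\rho|)$, and $\Psi$ increases on $[0,1]$. Also $\Psi(1)\le\mu/\gamma(\mathcal G)$.

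For small correlations, put $g=P_{1/\sqrt2}F/\mu$. Then $\|g\|_1=1$ and $\|g\|_2^2\le e^{3\Lambda^3}$. For $0\le\rho\le1/2$, (F5) and Hölder interpolation give
$$\Psi(\rho)/\mu^2=\|P_{\sqrt{2\rho}}\,g\|_2^2\le\|g\|_{1+2\rho}^2\le(\|g\|_2^2)^{4\rho/(1+2\rho)}\le e^{12\Lambda^3\rho}.$$
Splitting at $|\rho|=1/2$ and $|\rho|=1-\zeta$, we find
$$\frac{\mathbb E[Z^2\mid z_0]}{\mu^2}\le\mathbb Ee^{12\Lambda^3|\rho|}+e^{o(d)}(3/4)^{(d-2)/2}+e^{\Lambda^3}d^{(1-\delta)d}(2\zeta)^{(d-2)/2}.$$
The first term tends to one by (14), because $\Lambda^3=o(\sqrt d)$. The second tends to zero. So does the third, because $(2\zeta)^{(d-2)/2}=d^{-(1-o(1))d}$.

By Chebyshev's inequality, $Z>0$ with high probability. In that case some $a=\omega a_0+\theta b$ has $Xa\in\mathcal G$, which proves Proposition 3. ∎

## Appendix C. Uniform Estimates and the First Variate

### C.1 Continuity of Sorted Projections

The Lipschitz bound for sorting would require a net of mesh about $(md)^{-1/2}$, which is too fine to give the constant in (1). The next two lemmas show that a mesh near $1/d$ suffices.

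**Lemma 6 (Sorting damps noise).** *Let $\sigma>0$, and suppose the coordinates of $y\in\mathbb R^m$ meet $N$ of the intervals $[j\sigma,(j+1)\sigma)$, $j\in\mathbb Z$. For standard Gaussian $\xi$,*
$$\mathbb E|s(y+\sigma\xi)-s(y-\sigma\xi)|^2\le C\sigma^2N\sqrt\Lambda.$$

*Proof.* Sorting gives the optimal matching, so we may bound the cost by matching separately within each of the $N$ groups. After scaling and translating, it suffices to treat $\sigma=1$ and $y\in[0,1]^k$ with $k\le m$.

Whenever $|\xi_i|>4\sqrt\Lambda$, replace $\xi_i$ by an independent Gaussian conditioned on $[-4\sqrt\Lambda,4\sqrt\Lambda]$. The resulting vector $\widetilde\xi$ satisfies $\mathbb E|\xi-\widetilde\xi|^2=o(1)$.

Let $\nu$ be the average of the laws of $y_i+\widetilde\xi_i$, with distribution function $F$ and density $f$. The Gaussian Mills ratio is bounded on $[-1/2,\infty)$. Hence $1-F\le Cf$ to the right of $1/2$, and $F\le Cf$ to its left.

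The empirical distribution function of either $y\pm\widetilde\xi$ has mean $F$ and variance at most $F(1-F)/k\le Cf/k$. The support of $\nu$ has length $O(\sqrt\Lambda)$. By (F3), either empirical measure $\widehat\nu$ therefore satisfies $k\,\mathbb EW_2^2(\widehat\nu,\nu)\le C\sqrt\Lambda$. The triangle inequality completes the proof. ∎

**Lemma 7 (Uniform modulus).** *Let $d$ be admissible and $\vartheta=1/(d\Lambda^3)$. In the null model, with high probability,*
$$\sup_{|a-b|\le\vartheta}|s(Xa)-s(Xb)|^2\le C/(d\Lambda^2),$$
*where $a$ and $b$ range over unit vectors.*

*Proof.* It suffices to treat one subject $k$. Take an $m^{-3}$-net of the sphere with at most $m^{4d}$ points. For distinct net points with $|a-b|\le2\vartheta$, write
$$X_ka=y+\sigma\xi,\qquad X_kb=y-\sigma\xi,\qquad\sigma=|a-b|/2\le\vartheta.$$
The vectors $y$ and $\xi$ are independent because $a+b\perp a-b$.

Except with probability $m^{-10d}$, at most $d$ coordinates of $y$ exceed $5\sqrt\Lambda$ in absolute value. In that case Lemma 6 applies with $N\le10\sqrt\Lambda/\sigma+d+2$. Given $y$, the quantity $|s(y+\sigma\xi)-s(y-\sigma\xi)|$ is $2\sigma$-Lipschitz in $\xi$. By Gaussian concentration, except with a further probability $m^{-10d}$, its square is at most
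$$C\Lambda(\vartheta+d\vartheta^2)\le C/(d\Lambda^2).$$
Take a union bound over the at most $m^{8d}$ pairs. Passing from the net to the sphere costs a negligible amount, since $\|X_k\|_{\rm op}\le C\sqrt m$ with high probability. ∎

### C.2 A Sharp Bound for the Numerator

The following comparison is in the style of Gordon (1985). For $F=D$ it is a finite-sample counterpart of the radius bound of Montanari and Zhou (2022).

**Lemma 8.** *Let $G$ be an $N\times d$ standard Gaussian matrix, let $\xi\sim N(0,I_N)$, and let $F:\mathbb R^N\to\mathbb R$ be 1-Lipschitz. Then*
$$\mathbb E\sup_{|a|=1}F(Ga)\le\mathbb EF(\xi)+\sqrt d.$$

*Proof.* By approximation, assume that $F$ is smooth with bounded Hessian and that $a$ ranges over a finite set. Take $g\sim N(0,I_d)$ and $g_0\sim N(0,1)$, with all variables independent. For $t\in[0,1]$ and $\eta>0$, put
$$Y_a=\sqrt t\,Ga+\sqrt{1-t}\,\xi,\qquad y_a=\sqrt t\,g_0+\sqrt{1-t}\,g^\top a,$$
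$$\varphi(t)=\frac1\eta\,\mathbb E\log\sum_ae^{\eta(F(Y_a)+y_a)}.$$
Let $p_a$ be the normalized weights in this sum. The law of each $(Y_a,y_a)$ does not depend on $t$, so the diagonal terms vanish in Gaussian integration by parts. What remains is
$$\varphi'(t)=-\frac\eta2\sum_{a\ne b}(1-a^\top b)\,\mathbb E\big[p_ap_b\{1-\nabla F(Y_a)^\top\nabla F(Y_b)\}\big]\le0.$$
Let $\eta\to\infty$ in $\varphi(1)\le\varphi(0)$, and use $\mathbb E|g|\le\sqrt d$. ∎

The function $D$ is 1-Lipschitz. Lemma 8, (9) and Gaussian concentration give
$$\sup_aD(Xa)\le(1+o_{\mathbb P}(1))\sqrt d.\tag{15}$$

### C.3 Proof of Theorem 1

**The denominator.** Fix $\delta\in(0,1/2)$. By admissibility, the rate in Proposition 2 at $\varepsilon=(1\pm\delta)\varepsilon_*$ satisfies $H\sim d\log d/(1\pm\delta)$.

For the plus sign, apply Proposition 3 to $\mathcal G=\{U\le\varepsilon,\ D^2\le\Lambda\varepsilon\}$. With high probability, some $a$ satisfies
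$$U(Xa)\le(1+\delta)\varepsilon_*,\qquad(a^\top a_0)^2=1-1/\Lambda.\tag{16}$$

For the minus sign, take a $\vartheta$-net with at most $(3/\vartheta)^d=e^{(1+o(1))d\log d}$ points. By a union bound, $U(Xa)>(1-\delta)\varepsilon_*$ on the whole net with high probability. Now $\sqrt U$ is Lipschitz in the sorted array, and $1/(d\Lambda^2)=o(\varepsilon_*)$. Lemma 7 therefore gives $\min_aU(Xa)\ge(1-2\delta)\varepsilon_*$ with high probability. This proves both assertions about $V_W$.

**Upper bound on the ratio.** Since $L_B\mathbf1=0$ and $\Pi\mathbf1=\mathbf1$,
$$|L_B^{1/2}s_i|\le|L_B^{1/2}\Pi(s_i-t_i\mathbf1)|+|L_B^{1/2}(I_n-\Pi)s_i|\le\sqrt\beta\,|s_i-t_i\mathbf1|+C|L_W^{1/2}s_i|.$$
By (2) and (15), uniformly in $a$,
$$\sqrt{mV_B(a)}\le(1+o_{\mathbb P}(1))\sqrt{\beta d}+C\sqrt{U(Xa)}.\tag{17}$$
Dividing by $\sqrt{U(Xa)}$ gives $R_1\le(1+o_{\mathbb P}(1))\beta d/\varepsilon_*$.

**Lower bound on the ratio.** Let $v\in\ker L_W$ be a unit eigenvector of $\Pi L_B\Pi$ with eigenvalue $\beta$. Define
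$$g=m^{-1/2}\sum_kv_kX_k^\top\mathbf1_m,\qquad X_k'=X_k-m^{-1/2}v_k\mathbf1_mg^\top.\tag{18}$$
Then $g\sim N(0,I_d)$ is independent of $X'$. The two subjects in any within-class pair are translated by the same vector. Hence the whole function $V_W$ depends only on $X'$.

By rotational invariance, the probability of (16) is the same for every $a_0$. We may therefore condition on $g$ and apply (16) with $a_0=g/|g|$.

At the resulting direction put $y=m^{-1/2}\sum_is_i(Xa)$, so that $v^\top y=g^\top a$. Jensen's inequality in (2) gives $mV_\iota(a)\ge y^\top L_\iota y$. In particular $|(I_n-\Pi)y|^2\le C\varepsilon_*=o(1)$. It follows that
$$\sqrt{mV_B(a)}\ge|L_B^{1/2}\Pi y|-o(1)\ge\sqrt\beta\,|g^\top a|-o(1)=(1-o_{\mathbb P}(1))\sqrt{\beta d}.\tag{19}$$
Combine (16) with (19) and let $\delta\to0$. ∎

### C.4 Proof of Corollary 5

Part (i) follows from (16), (17), (19) and the lower bound on $\min_aU(Xa)$.

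For part (ii), directions in the last $d$ coordinates give $R_1\to\infty$ in probability, by Theorem 1. Write a general direction as $(u,\sigma b)$, with $|u|^2+\sigma^2=1$ and $|b|=1$. Subject $k$ then has projected population law $u_\#\pi_k*N(0,\sigma^2)$.

Fix $(u,\sigma)$. The $W_2$ distance from the projected sample to this law has expectation $o(1)$. Given the signal coordinates, it is an $m^{-1/2}$-Lipschitz function of the projected noise. By Lemma 8, its supremum over $b$ has expectation at most $o(1)+\sqrt{d/m}=o(1)$.

The data matrices have operator norm $O_{\mathbb P}(\sqrt m)$, so a finite net makes this convergence uniform in $(u,\sigma)$. Thus $V_B$ and $V_W$ converge uniformly in probability to their population versions.

Those versions are continuous in $(u,\sigma)$. The within-class one is positive for $u\ne0$, because Gaussian convolution is injective. By compactness, $\sup_{|u|\ge\delta}r=O_{\mathbb P}(1)$ for every $\delta>0$. Since $R_1\to\infty$, the claim follows. ∎

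## Appendix D. Proof of Theorem 4

For a pair of subjects, write $\Delta(A)=\sqrt m\,W_2(A_\#\mathcal Q_k,A_\#\mathcal Q_{k'})$. Its mean $\bar\Delta$ depends on neither the pair nor $A$. By (F1), $\bar\Delta^2\le C\kappa_q$.

**Lower tail at one projection.** We first show that, for small $c>0$ and large $m$,
$$\mathbb P\{\Delta(A)^2\le c\kappa_q\}\le\exp(-m^{1-\delta/2}).\tag{20}$$

Suppose $q\ge3$. On this event, at least half of the first sample lies within $\sqrt{2c}\,m^{-1/q}$ of the second. For small $c$, that neighborhood of the second sample has Gaussian mass at most $1/16$. The probability is therefore at most $2^m16^{-m/2}=2^{-m}$.

Suppose $q=2$. We use regions of nearly constant density, as in Talagrand (2018). Replace the samples by independent Poisson processes $\{x_i\}$ and $\{y_i\}$, each with intensity $m\,N(0,I_2)$. Conditioning both to have $m$ points multiplies probabilities by at most $Cm$.

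Consider the grid squares $Q$ of side $h=m^{-1/2+\delta/8}$ inside $\{|x|^2\le\delta\Lambda/4\}$. Their number is of order $\Lambda/h^2$. On each square, the density is constant up to a factor $1+o(1)$, and each process has expected count $N_Q\ge cm^{\delta/8}$. Call $Q$ *good* if it holds at most $3N_Q$ points in total and some 1-Lipschitz function $f$, vanishing outside $Q$, satisfies
$$\sum_if(x_i)-\sum_if(y_i)\ge ch\sqrt{N_Q\Lambda}.\tag{21}$$

Each square is good with probability at least $1/2-o(1)$. To see this, let $Q'$ be the concentric square of half the side. The two counts in $Q'$ differ by $O_{\mathbb P}(\sqrt{N_Q})$, and we discard the surplus at random. Coordinatewise distribution functions carry the conditional law on $Q'$ to the uniform law on a square, with distortion $1+o(1)$. By (F2) and Kantorovich duality, with high probability some 1-Lipschitz function on $Q'$, zero at the center, satisfies (21) for the retained points.

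Restoring the surplus changes the sum by $O_{\mathbb P}(h\sqrt{N_Q})$, which is negligible. Extend the function to a $C$-Lipschitz function vanishing outside $Q$, without looking at points outside $Q'$. The contribution of $Q\setminus Q'$ is conditionally symmetric, hence nonnegative with probability at least $1/2$. Dividing the function by $C$ proves the assertion.

Distinct squares are independent. So at least a quarter of them are good, except with probability $\exp(-cm^{1-\delta/4})$. In any perfect matching, (21) and Cauchy–Schwarz show that the edges with an endpoint in a given good square have total squared length at least $ch^2\Lambda$. Each edge is counted at most twice. The total cost is therefore at least $c\Lambda^2$, which proves (20).

**Uniform bounds.** An $m^{-2}$-net of the projection matrices has at most $e^{Cd\Lambda}$ points, and $d\Lambda=o(m^{1-\delta/2})$. Using (20) and $\|X_k\|_{\rm op}\le C\sqrt m$, we obtain, with high probability,
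$$\min_A\Delta(A)\ge c\sqrt{\kappa_q}\quad\text{for every pair}.\tag{22}$$
This is the stated bound on $V_W$.

For the oscillation of $\Delta$, we use the Gaussian rotation argument (Pisier, 1986; Schechtman, 2006). Let $G$ stack $X_k$ and $X_{k'}$. Then $\Delta(A)$ is a $\sqrt2$-Lipschitz function of $GA$ and depends only on the span of $A$.

Join two spans by a Grassmann geodesic $A(t)$, $0\le t\le1$, with $A^\top\dot A=0$ and $|\dot A|=d_{\rm Gr}$, the geodesic distance. Then $G\dot A(t)$ is independent of $GA(t)$. After smoothing the Lipschitz function, the derivative along the path is conditionally Gaussian, with variance at most $2d_{\rm Gr}^2$. Jensen's inequality gives
$$\mathbb E\exp\{u[\Delta(A(1))-\Delta(A(0))]\}\le\exp(u^2d_{\rm Gr}^2)\qquad(u\in\mathbb R).$$
The covering numbers of the Grassmannian at scale $\eta$ are at most $(C/\eta)^{qd}$. Dudley's tail bound, with concentration at one fixed projection, yields
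$$\sup_A|\Delta(A)-\bar\Delta|\le C\sqrt d$$
with high probability. All pair distances thus differ by at most $C\sqrt d$. Together with (22), this gives $\sqrt{R_q}\le1+C\sqrt{d/\kappa_q}$.

**Lower bounds on the ratio.** At a fixed projection, every pair has $\Delta=\bar\Delta+O_{\mathbb P}(1)$, and $\bar\Delta\to\infty$ by (20). Hence $R_q\ge1-o_{\mathbb P}(1)$.

Next take $v$ and $g$ from (18), and choose $A$ as a function of $g$ with first column $a=g/|g|$. The function $V_W$ is independent of $g$, so $mV_W(A)\le C\kappa_q$ with high probability.

The vector $y$ with coordinates $m^{-1/2}\mathbf1_m^\top X_ka$ equals $|g|v+O_{\mathbb P}(1)$. Wasserstein distance is at least the distance between means, so
$$mV_B(A)\ge y^\top L_By=(1+o_{\mathbb P}(1))\beta d.$$
Thus $R_q\ge cd/\kappa_q$ with high probability. The two lower bounds and the upper bound give all remaining claims. ∎
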